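# Stochastic preconditioning of linear inequalities: a Fibonacci barrier and random walk sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized projection methods solve a system of $m$ inequalities $Ax\le b$ by projecting onto random halfspaces $S^TAx\le S^Tb$, with $S\ge0$. Their speed is governed by a regularity constant $\kappa$ and a condition number $\gamma\kappa$. We ask how small these can be made by choosing the distribution of $S$. The dependence on the Hoffman constant $H$ can always be removed, but in the worst case this takes exactly $F_{m+3}-2$ halfspaces, where $F_j$ are the Fibonacci numbers. The same number gives the worst-case optimal $\kappa$ within a factor $m$. In contrast, when the rows of $A$ have pairwise nonpositive inner products, sketches generated by a random walk achieve condition number $O(\log^2(2+H))$, and one logarithm is necessary. Both the upper and the lower bounds carry over to the iteration count of the minibatch projection algorithm.

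## 1. Introduction

Projecting onto one constraint at a time is a classical way of solving linear inequalities. Leventhal and Lewis [6] proved that a random choice of the constraint gives a linear rate, determined by the constant in Hoffman's error bound [4, 13]. One can also project onto nonnegative combinations of constraints, as in the surrogate methods of Yang and Murty [18].

Necoara, Patrascu and Richtárik [12] placed such schemes in a common framework. The feasible set is given, and the user selects a distribution of simple sets containing it. Two constants $\kappa$ and $\gamma$ of this distribution determine the convergence rate. For inequalities, their estimates of $\kappa$ are proportional to a Hoffman constant [12, Theorem 6 and Corollary 4]. Later analyses of greedy, sketched and block variants [2, 10, 19] also rest on constants of this type.

Richtárik and Takáč [15] call the search for a good distribution *stochastic preconditioning*. For equations $Ax=b$ of rank $r$, sampling uniformly from sketches $S_j$ such that the $A^TS_j$ form an orthonormal basis of the row space gives $\kappa=r$ and $\gamma\kappa=1$ for every $A$; see [5, 15]. Such sketches generally have negative entries, so they are unavailable for inequalities. This leads to the question of the present paper, which to our knowledge has not been studied: *how well can a system of inequalities be conditioned by the best distribution of nonnegative sketches?*

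*Contributions.* Put $\Phi_m=F_{m+3}-2$, where $F_1=F_2=1$. This sequence starts $1,3,6,11,19$ and grows like $\varphi^m$, with $\varphi=(1+\sqrt5)/2$.

(i) Every consistent system admits a distribution with $\kappa\le r\Phi_m$, whatever its Hoffman constant. No bound below $\Phi_m$ holds for all systems. The number of halfspaces needed to bound $\kappa$ in terms of $m$ alone is exactly $\Phi_m$. In fixed dimension $n\ge2$, the worst-case optimal $\kappa$ has order $m^{\lfloor n/2\rfloor}$.

(ii) Uniform row sampling gives $\kappa=mH$. In the worst case, no distribution improves on this by more than a factor $4/3$ until $H$ is exponentially large in $m$.

(iii) If the off-diagonal entries of $AA^T$ are nonpositive, the dependence on $H$ improves exponentially. The visit counts of a random walk on the constraints give $\kappa=O(r\log^2(2+H))$ and $\gamma\kappa=O(\log^2(2+H))$. The regular simplex shows that one logarithm is necessary.

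(iv) On every instance, these constants determine the worst-case time that the algorithm of [12] needs to halve the distance to the feasible set.

We leave open a factor $m$ in the value of $\kappa$ in (i), and one logarithm in (iii). We count projections, and claim no saving in the arithmetic needed to generate the sketches.

*Notations.* We write $[m]=\{1,\dots,m\}$, $z_+$ for the positive part, $\Pi_Y$ for the projection onto $Y$, and $\mathrm{Id}$ for the identity matrix. The matrix $A\in\mathbb R^{m\times n}$ has rank $r$ and rows $a_i^T$. For $I\subseteq[m]$, let $E_I$ be the span and $K_I$ the conic hull of $\{a_i:i\in I\}$. A nonempty set $I$ is *independent* if these rows are linearly independent. The set $\mathcal B$ consists of an orthonormal basis of the row space together with its negatives. Thus $\sum_{w\in\mathcal B}\langle w,v\rangle_+^2=\|v\|^2$ for $v$ in the row space.

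## 2. Problem formulation

Let $\mathcal X=\{x:Ax\le b\}$ be nonempty, with $\|a_i\|=1$. A *sketch* is a vector $S\in\mathbb R^m_+$. It defines the set
$$\mathcal X_S=\{x:S^TAx\le S^Tb\}\supseteq\mathcal X .$$
Rescaling the inequalities does not change this family. By Farkas' lemma, every halfspace containing $\mathcal X$ contains a parallel $\mathcal X_S$, so other halfspaces offer no advantage. Put $n_S=A^TS/\|A^TS\|$, and $n_S=0$ if $A^TS=0$, in which case $\mathcal X_S=\mathbb R^n$. We denote the distances from $x$ to $\mathcal X$ and $\mathcal X_S$ by $d(x)$ and $d_S(x)$.

### 2.1. Conditioning parameters

Following [12], for $S\sim\mathbf P$ let $\kappa\in[1,\infty]$ and $\gamma\le1$ be the smallest constants such that, for all $x$,
$$d^2(x)\le\kappa\,\mathbf E[d_S^2(x)],\qquad \|\mathbf E[x-\Pi_{\mathcal X_S}(x)]\|^2\le\gamma\,\mathbf E[d_S^2(x)].$$
We study $\kappa^*=\inf_{\mathbf P}\kappa$ and the corresponding problem for $\gamma\kappa$. The (squared) Hoffman constant $H$ is the smallest number with $d^2(x)\le H\|(Ax-b)_+\|^2$ for all $x$.

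For $p\in\mathcal X$ let $I(p)$ be the set of active constraints, so that $K_{I(p)}$ is the normal cone at $p$. Whenever a point $x$ is fixed, we write $p=\Pi_{\mathcal X}(x)$ and $v=x-p\in K_{I(p)}$. Then
$$S^T(Ax-b)=\langle A^TS,v\rangle\qquad\text{if }\operatorname{supp}S\subseteq I(p).\tag{1}$$
We first recall the standard dual description of $H$.

**Lemma 1.** *$H$ is the smallest number such that, for every $x$, there is $s\ge0$ supported on $I(p)$ with $A^Ts=v$ and $\|s\|^2\le H\|v\|^2$. In particular, $H\le1/\lambda$ if the Gram matrix of every active set has all eigenvalues at least $\lambda>0$.*

*Proof:* Given such an $s$, relation (1) gives $\|v\|^2\le\|s\|\,\|(Ax-b)_+\|$, which implies the error bound. Conversely, for all $y$,
$$\langle v,y-p\rangle\le\|v\|\,d(y)\le\sqrt H\|v\|\,\|(Ay-b)_+\|.$$
Thus $v$ is a subgradient of the last expression at $y=p$. Since $\|z_+\|=\max\{u^Tz:u\ge0,\ \|u\|\le1\}$, the chain rule gives $v=A^Ts$ with $s\ge0$, $\|s\|\le\sqrt H\|v\|$ and $s^T(Ap-b)=0$. ∎

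The next lemma turns a weighted family of sketches into a distribution.

**Lemma 2.** *Let $\nu$ be a measure on $\mathbb R^m_+$ for which $M=\int A^TSS^TA\,d\nu$ is finite, and suppose that*
$$d^2(x)\le c\int\big(S^T(Ax-b)\big)_+^2\,d\nu\qquad\forall x.\tag{2}$$
*Then $d\mathbf P=\|A^TS\|^2d\nu/\operatorname{Tr}M$ satisfies $\kappa\le c\operatorname{Tr}M$ and $\gamma\kappa\le c\,\lambda_{\max}(M)$.*

*Proof:* The integral in (2) equals $\operatorname{Tr}M\cdot\mathbf E[d_S^2(x)]$. Since $x-\Pi_{\mathcal X_S}(x)=d_S(x)n_S$, the Cauchy–Schwarz inequality gives $\gamma\le\lambda_{\max}(\mathbf E[n_Sn_S^T])=\lambda_{\max}(M)/\operatorname{Tr}M$. ∎

For lower bounds, we test points very close to $\mathcal X$ and very far from it.

**Lemma 3.** *(i) For every $\mathbf P$, every $p\in\mathcal X$ and every unit vector $v\in K_{I(p)}$,*
$$1/\kappa\le\mathbf E\big[\langle n_S,v\rangle_+^2\,\mathbf 1\{\operatorname{supp}S\subseteq I(p)\}\big].\tag{3}$$
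*(ii) Every $\mathbf P$ with $\kappa<\infty$ satisfies $\gamma\kappa\ge\kappa^*/(2r)$.*

*Proof:* (i) For $\tau>0$ we have $d(p+\tau v)=\tau$. The ratio $d_S(p+\tau v)/\tau$ is at most 1. As $\tau\to0$, it tends to $\langle n_S,v\rangle_+$ if $p\in\partial\mathcal X_S$, and to 0 otherwise. By dominated convergence,
$$1/\kappa\le\mathbf E\big[\langle n_S,v\rangle_+^2\,\mathbf 1\{p\in\partial\mathcal X_S\}\big].\tag{4}$$
Finally, $p\in\partial\mathcal X_S$ forces $\operatorname{supp}S\subseteq I(p)$.

(ii) By [12, Theorem 3], $\mathbf E[d_S^2(x)]\le\gamma d^2(x)$ for all $x$. Take $x=p+\tau w$ with $p\in\mathcal X$ and $w\in\mathcal B$, and let $\tau\to\infty$. This gives $\mathbf E\langle n_S,w\rangle_+^2\le\gamma$. Summing over $\mathcal B$ yields $\mathbf P(n_S\ne0)\le2r\gamma$. Conditioning on $n_S\ne0$ produces a distribution with regularity constant $\kappa\,\mathbf P(n_S\neq0)\le2r\gamma\kappa$. ∎

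### 2.2. Discussion

Random halfspaces are also proposed in [12, Section 5] for more general convex sets. However, only polyhedra can have a finite $\kappa$.

**Lemma 4.** *Suppose that a nonempty closed convex set $\mathcal X$ is approximated with $\kappa<\infty$ by random sets $\mathcal X_S\supseteq\mathcal X$, each a halfspace or $\mathbb R^n$. Then $\mathcal X$ is a polyhedron with at most $\kappa$ facets.*

*Proof:* The proof of (4) applies to any closed convex set. Let $p$ be a relative boundary point with a unique supporting halfspace in $\operatorname{aff}\mathcal X$, and let $v$ be its outer unit normal within $\operatorname{aff}\mathcal X$. Every $\mathcal X_S$ contributing to (4) meets $\operatorname{aff}\mathcal X$ in this tangent halfspace. Each tangent halfspace therefore has probability at least $1/\kappa$. Within its affine hull, a closed convex set is the intersection of its tangent halfspaces [16, Theorem 18.8]. ∎

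As in [12], the Euclidean norm is fixed throughout. Changing the norm is a different problem. For example, a full-dimensional polytope in John's position has $b_i\ge1$ and $\|p\|\le n$. Then $\|s\|\le s^Tb=\langle v,p\rangle\le n\|v\|$ in Lemma 1, so $H\le n^2$. Our lower bounds show that no choice of sketches can substitute for such a rescaling.

## 3. Conditioning: general systems

Call a nonempty subset of $[m]$ *alternating* if its consecutive elements have opposite parity. Let $U(m,k)$ be the number of alternating sets of size $k$. If $t_j$ counts the alternating sets with largest element $j$, then $t_j=1+t_{j-1}+t_{j-3}+\cdots$. Hence $t_1=1$, $t_2=2$ and $t_j=t_{j-1}+t_{j-2}$, which gives
$$\sum_{k=1}^mU(m,k)=\sum_{j=1}^mF_{j+1}=\Phi_m .$$

We use the upper bound theorem [9] in the following form: *a polytope of dimension $m-k$ with at most $m$ facets has at most $U(m,k)$ vertices.* Indeed, by Gale's evenness condition [20, Theorem 0.7], the facets of the cyclic polytope of dimension $m-k\ge2$ with $m$ vertices are the complements of the alternating $k$-sets. Dimensions 0 and 1 are immediate.

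### 3.1. Upper bounds

For independent $I$, let $\omega_I$ be the solid angle of $K_I$, that is, its standard Gaussian measure in $E_I$. We bound sums of angles by reading them as probabilities, an idea that goes back to Perles and Shephard [14].

**Lemma 5.** *Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$. For an independent set $I$ of size $k$, put $\ell_I=E_I\cap\{g_1,\dots,g_{k-1}\}^\perp$. Almost surely, each $\ell_I$ is a line, and $\ell_I$ meets the relative interior of $K_I$ for at most $U(m,k)$ sets of size $k$. Consequently,*
$$2\sum_{|I|=k}\omega_I\le U(m,k).$$

*Proof:* The projections of the $g_j$ onto $E_I$ are independent standard Gaussian vectors there. So $\ell_I$ is a uniformly distributed line in $E_I$, and it meets the relative interior of $K_I$ with probability $2\omega_I$. Consider the polytope
$$Y_k=\Big\{s\in\mathbb R^m_+:\ \sum_is_i=1,\ \ \langle g_j,A^Ts\rangle=0\text{ for }j<k\Big\}.$$
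If $\ell_I$ meets the relative interior of $K_I$, then $Y_k$ contains a point with support $I$. The columns indexed by $I$ in its $k$ equations are linearly independent, so this point is a vertex. The coordinates outside $I$ can take arbitrary small nonnegative values, so $\dim Y_k=m-k$. The upper bound theorem gives the count, and taking expectations gives the last claim. ∎

**Theorem 1.** *There is a distribution, depending only on $A$, such that for every $b$ with $\mathcal X\neq\emptyset$,*
$$\kappa\le2\sum_{I\text{ independent}}|I|\,\omega_I\le r\,\Phi_m .$$
*Moreover, $\kappa^*\le2rf$, where $f$ is the number of nonempty faces of $\mathcal X$.*

*Proof:* Let $g$ be a standard Gaussian vector. For independent $I$, write $\Pi_{E_I}(g)=A^TS^I$ with $S^I$ supported on $I$. Let $\nu_I$ be the law of $S^I$ restricted to the event that $S^I_i>0$ for all $i\in I$, and put $\nu=2\sum_I\nu_I$. The length and direction of $\Pi_{E_I}(g)$ are independent, so $\operatorname{Tr}M=2\sum_I|I|\omega_I$.

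Fix $x$ and put $K=K_{I(p)}$. Since $g-\Pi_K(g)$ lies in the polar cone of $K$ and $v\in K$,
$$\langle\Pi_K(g),v\rangle\ge\langle g,v\rangle.\tag{5}$$
If $\Pi_K(g)\ne0$, Carathéodory's theorem expresses it as a strictly positive combination of the rows of an independent set $I\subseteq I(p)$. The vector $g-\Pi_K(g)$ has nonpositive inner product with each of these rows and is orthogonal to $\Pi_K(g)$. It is therefore orthogonal to $E_I$. Hence $\Pi_K(g)=A^TS^I$, with $S^I$ positive on $I$. By (1) and (5),
$$\int\big(S^T(Ax-b)\big)_+^2d\nu\ \ge\ 2\,\mathbf E\langle\Pi_K(g),v\rangle_+^2\ \ge\ 2\,\mathbf E\langle g,v\rangle_+^2=d^2(x).$$
Lemmas 2 and 5 give the first statement.

For the second, take each of the $f$ active sets $I$ and each $w\in\mathcal B$. Put unit mass on a sketch supported on $I$ with $A^TS=\Pi_{K_I}(w)$. Then $\operatorname{Tr}M\le2rf$, and (5) with $g=w$ gives (2) with $c=1$. ∎

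If we only require $\kappa$ to be bounded in terms of $m$, then $\Phi_m$ halfspaces suffice.

**Theorem 2.** *For every $m$ there is $C_m<\infty$ such that every consistent system of $m$ inequalities admits a distribution supported on at most $\Phi_m$ sketches with $\kappa\le C_m$.*

*Proof:* Let $u_I$ be a unit vector spanning the line $\ell_I$ of Lemma 5. For $i\in I$, let $n_{I,i}$ be a unit normal to $E_{I\setminus\{i\}}$ in $E_I$. The probability that $|\langle u_I,n_{I,i}\rangle|<\delta$ depends only on $|I|$ and $\delta$, and tends to zero with $\delta$. By a union bound, for some $\delta=\delta(m)\in(0,1]$ there is a realization that satisfies Lemma 5 and has $|\langle u_I,n_{I,i}\rangle|\ge\delta$ for all $I,i$.

Let $\mathcal I$ consist of the sets $I$ for which one of $\pm u_I$ lies in $K_I$, and choose the sign so that $u_I\in K_I$. Such a vector is relatively interior, so $|\mathcal I|\le\Phi_m$. For $I\in\mathcal I$, let $S_I$ be the sketch supported on $I$ with $A^TS_I=u_I$.

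Fix $x$ and put $\beta=\max_{I\in\mathcal I}d_{S_I}(x)$. We claim that for every empty or independent $I\subseteq I(p)$,
$$\langle z,v\rangle\le(3/\delta)^{|I|}\beta\|z\|\qquad\forall z\in K_I.\tag{6}$$
This is trivial for $I=\emptyset$, and we use induction on $|I|$. The line $\{z+\tau u_I\}$ meets the pointed cone $K_I$ in a segment or a ray. Any endpoint $z'=z+\tau u_I$ lies in some $K_{I\setminus\{i\}}$. From $\langle z',n_{I,i}\rangle=0$ we get $|\tau|\le\|z\|/\delta$ and $\|z'\|\le2\|z\|/\delta$.

For a segment, $z$ is a convex combination of the endpoints. For a ray, $I\in\mathcal I$ and $z=z'+|\tau|u_I$, where $\langle u_I,v\rangle\le\beta$ by (1). In both cases
$$\langle z,v\rangle\le\Big(\tfrac2\delta\big(\tfrac3\delta\big)^{|I|-1}+\tfrac1\delta\Big)\beta\|z\|,$$
which proves (6). By Carathéodory's theorem we may take $z=v$, obtaining $d(x)\le(3/\delta)^m\beta$. The uniform distribution on the $S_I$ therefore has $\kappa\le\Phi_m(3/\delta)^{2m}$. ∎

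### 3.2. Lower bounds

We now construct a system in which every alternating set needs a sketch of its own.

**Theorem 3.** *For every $m$ and $\eta>0$ there is a system $Ax\le0$ of $m$ inequalities in $\mathbb R^m$ such that every distribution satisfies*
$$1/\kappa\le\mathbf P(\operatorname{supp}S=I)+\eta\qquad\text{for all alternating }I.\tag{7}$$
*In particular, $1/\kappa^*\le1/\Phi_m+\eta$.*

*Proof:* Before normalization, take the rows
$$a_i=(-1)^i\big(1,\ \varepsilon i,\ (\varepsilon i)^2,\ \dots,\ (\varepsilon i)^{m-1}\big),\qquad\varepsilon>0 .$$
The matrix $A$ is invertible, so every subset of $[m]$ is the active set of a point of $\mathcal X$. For a set $I$ of size $k\ge1$, define
$$z_I=\varepsilon^{1-k}\sum_{i\in I}\frac{(-1)^i}{\prod_{j\in I\setminus\{i\}}(i-j)}\,a_i .$$
Coordinate $l+1$ of $z_I$ is $\varepsilon^{l+1-k}$ times the divided difference of $t^l$ at the nodes $I$. This divided difference is 0 for $l<k-1$ and 1 for $l=k-1$. Thus $z_I\to e_k$ as $\varepsilon\to0$.

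If $|J|=j$, a chain $J_1\subset\dots\subset J_j=J$ with $|J_l|=l$ gives a basis $z_{J_1},\dots,z_{J_j}$ of $E_J$ converging to $e_1,\dots,e_j$. It follows that $\Pi_{E_J}(z_I)\to0$ whenever $J\subsetneq I$.

The signs of the denominators in $z_I$ alternate along $I$. If $I$ is alternating, so do those of the numerators. All coefficients then have the same sign, and one of $\pm z_I/\|z_I\|$ is a unit vector $v_I\in K_I$. Choose $\varepsilon$ so small that $\|\Pi_{E_J}(v_I)\|^2\le\eta$ for all alternating $I$ and all $J\subsetneq I$.

In (3), a sketch with support $I$ contributes at most 1, and a sketch with smaller support contributes at most $\eta$. This is (7). One of the $\Phi_m$ disjoint events in (7) has probability at most $1/\Phi_m$, which gives the last claim. ∎

**Corollary 1.** *Let the suprema below range over all consistent systems of at most $m$ inequalities.*

*(i) We have $\Phi_m\le\sup\kappa^*\le m\Phi_m$ and $\Phi_m/(2m)\le\sup\inf_{\mathbf P}\gamma\kappa\le m\Phi_m$, where the infimum is over distributions with $\kappa<\infty$.*

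*(ii) The least number of sketches that always suffices to bound $\kappa$ by a function of $m$ is exactly $\Phi_m$. Sketches with at most $m-1$ nonzero entries do not suffice, in any number.*

*(iii) Suppose that matrix sketches $S\in\mathbb R_+^{m\times q}$ are allowed, so that $\mathcal X_S$ is an intersection of $q$ halfspaces. The worst-case optimal $\kappa$ is still at least $\Phi_m/(q\Phi_q)$, which has order $\varphi^{m-q}/q$.*

*(iv) If the dimension $n\ge2$ is fixed, then $\sup\kappa^*=\Theta(m^{\lfloor n/2\rfloor})$.*

*Proof:* Part (i) follows from Theorems 1 and 3 and Lemma 3(ii). In (ii), sufficiency is Theorem 2. A distribution with fewer than $\Phi_m$ sketches, or with no sketch of full support, misses an alternating set. Then (7) gives $\kappa\ge1/\eta$.

For (iii), draw $S$ and apply the explicit construction of Theorem 1 to the system $S^TAx\le S^Tb$, ignoring its zero rows. This gives a random $u\in\mathbb R^q_+$ with $d_S^2\le q\Phi_q\,\mathbf E[d_{Su}^2\mid S]$. Since $Su$ is a vector sketch, $\kappa^*\le q\Phi_q\kappa$.

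In (iv), the upper bound follows from Theorem 1, because $f=O(m^{\lfloor n/2\rfloor})$ by the upper bound theorem. For the lower bound, Amenta and Ziegler [1] construct simple $n$-polytopes with at most $m$ facets whose projection onto a plane has $\Omega(m^{\lfloor n/2\rfloor})$ edges. Let this be the plane of the first two coordinates, and write $a_i=(a_i',a_i'')\in\mathbb R^2\times\mathbb R^{n-2}$. A small generic rotation does not decrease the number of edges. We may thus assume that the vectors $a''_j$, $j\in J$, are linearly independent for every independent $J$ with $|J|\le n-2$.

An edge of the projection with outer unit normal $w$ is the image of a face of positive dimension. The active set $I$ of this face is independent, has size at most $n-1$, and satisfies $(w,0)\in K_I$. Different edges give different sets $I$.

Now replace the rows by $(\varepsilon a_i',a_i'')$. This preserves the active sets and the relations $(w,0)\in K_I$. For $J\subsetneq I$, the space $E_J$ tends to a subspace of $\{0\}\times\mathbb R^{n-2}$ as $\varepsilon\to0$. Hence (7) holds for all these sets $I$, with $\eta\to0$, and the lower bound follows. ∎

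In Theorem 3 the Hoffman constant tends to infinity as $\eta\to0$. For moderate $H$, aggregation can be almost useless.

**Theorem 4.** *Let $m=3k$ with $k\ge2$, and let $0<\lambda\le1$. There is a system with $H\le1/\lambda$ and*
$$\kappa^*\ge\min\Big\{\frac{3m}{4\lambda},\ 3^{m/3}\Big\}.$$
*Uniform row sampling gives $\kappa\le m/\lambda$ on the same system.*

*Proof:* Let $u_1,\dots,u_k\in\mathbb R^{k-1}$ be unit vectors with pairwise inner products $-1/(k-1)$. They sum to zero. If $s\ge0$ has $j$ nonzero entries and they sum to 1, then
$$\Big\|\sum_is_iu_i\Big\|^2=\frac{k\|s\|^2-1}{k-1}\ge\frac{k-j}{j(k-1)},\tag{8}$$
with equality when the nonzero entries are equal.

Take $b=0$ and the rows
$$a_{i,c}=\big(\sqrt{1-\lambda}\,u_i,\ \sqrt\lambda\,e_{i,c}\big)\in\mathbb R^{k-1}\times\mathbb R^m,\qquad i\in[k],\ c\in[3].$$
Since $AA^T\succeq\lambda\,\mathrm{Id}$, we have $H\le1/\lambda$, and every set of rows is an active set.

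Let $I$ contain exactly one row $(i,c)$ for each $i$. The normalized sum of these rows is $v_I=(0,\mathbf 1_I/\sqrt k)$. Consider a sketch supported within $I$, with $j$ nonzero entries that sum to 1, where $1\le j<k$. Then $\langle A^TS,v_I\rangle^2=\lambda/k$. Moreover, (8) and $j(k-j)\ge k-1$ give
$$\|A^TS\|^2\ge(1-\lambda)/j^2+\lambda/j\ge1/j^2 .$$
Thus $\langle n_S,v_I\rangle^2\le\lambda j^2/k$.

Now average (3) over all $3^k$ choices of $I$. A support of size $j$ is contained in at most a fraction $3^{-j}$ of them. Since $j^23^{-j}\le4/9$, we obtain $1/\kappa\le\max\{4\lambda/(9k),\,3^{-k}\}$. ∎

## 4. Conditioning: acute systems

Call the system *acute* if $\langle a_i,a_j\rangle\le0$ for all $i\ne j$. The dihedral angles of $\mathcal X$ are then at most $\pi/2$. Examples include the constraints $x_1\le\dots\le x_n$, the regular simplex, and upper bounds on the net outflows at the nodes of a network.

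### 4.1. Random walk sketches

For an acute system, $W=\mathrm{Id}-AA^T$ is symmetric with nonnegative entries. Suppose first that $m\ge2$ and $W$ is irreducible. Let $\rho\in(0,1]$ be its Perron eigenvalue and $h>0$ its unit Perron vector. Let $T$ be the smallest of $1,2,4,\dots$ with $T\ge H$, and put $L=1+\log_2T$.

> **Random walk distribution**
>
> 1. Let $(Y_k)_{k\ge0}$ be the Markov chain on $[m]$ with initial probabilities $h_i^2$ and transition probabilities $Q_{ij}=W_{ij}h_j/(\rho h_i)$.
> 2. For $t\in\{1,2,4,\dots,T\}$, form the sketch $S_t=\sum_{k=0}^{t-1}e_{Y_k}/h_{Y_k}$.
> 3. Put $\nu=\sum_t t^{-1}\operatorname{Law}(S_t)$ and define $\mathbf P$ as in Lemma 2.

The chain is stationary and reversible. We need a known maximal inequality for such chains. It comes from the forward–backward martingale decomposition of Lyons and Zheng [7], in the discrete form used in [11]. We include the proof.

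**Lemma 6.** *Let $\xi_k=\sigma(Y_k)$ for a function $\sigma:[m]\to\mathbb R$, and put $\Delta=\mathbf E(\xi_1-\xi_0)^2$. Then*
$$\mathbf E\max_{0\le k,l<t}(\xi_k-\xi_l)^2\le49\,t\Delta .$$

*Proof:* Put $D_l=\xi_l-(Q\sigma)(Y_{l-1})$ and $D_l'=\xi_l-(Q\sigma)(Y_{l+1})$. The $D_l$ are martingale differences, and by reversibility the $D'_l$ are martingale differences in reversed time. Each has second moment at most $\Delta$. Summing $\xi_{l+1}-\xi_{l-1}=D_{l+1}-D'_{l-1}$ over $1\le l\le k$ gives
$$2(\xi_k-\xi_0)=\sum_{l=2}^{k+1}D_l+\sum_{l=k}^{t-1}D_l'-\sum_{l=0}^{t-1}D'_l-(\xi_{k+1}-\xi_k)+(\xi_1-\xi_0).$$
Take the maximum absolute value over $k<t$, and then the $L^2$ norm. By Doob's inequality, each of the first two terms contributes at most $2\sqrt{t\Delta}$. Each of the other three contributes at most $\sqrt{t\Delta}$. Finally, $\max_{k,l}|\xi_k-\xi_l|\le2\max_k|\xi_k-\xi_0|$. ∎

**Theorem 5.** *There is an absolute constant $C$ such that every consistent acute system admits a distribution with*
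$$\kappa\le C\,r\log^2(2+H),\qquad\gamma\kappa\le C\log^2(2+H).$$

The proof splits a multiplier into nonnegative pieces by taking successive minima. This device is familiar from multilevel methods for obstacle problems [8, 17]. Here it is applied along the trajectory of the walk, so no hierarchy of grids is needed.

*Proof:* We first treat the irreducible case with $m\ge2$.

*Step 1: bound on $M$.* Put $R=W/\rho$, whose eigenvalues lie in $[-1,1]$. The event $\{Y_k=i,\,Y_l=j\}$ has probability $h_ih_j(R^{|k-l|})_{ij}$. Therefore
$$\mathbf E[S_tS_t^T]=\psi_t(R),\qquad\psi_t(\theta)=\sum_{0\le k,l<t}\theta^{|k-l|}.$$
For $|\theta|\le1$ we have $\psi_t(\theta)\le t^2$ and
$$(1-\theta)\psi_t(\theta)=t(1+\theta)-2\sum_{l=1}^t\theta^l\le4t .$$
If $\rho<1$, Lemma 1 gives $H\le1/(1-\rho)$. So $(1-\rho)T\le2$ in all cases.

The nonzero eigenvalues of $A^T\psi_t(R)A$ are those of $\psi_t(R)(\mathrm{Id}-\rho R)$. For $t\le T$ they satisfy
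$$\psi_t(\theta)\big((1-\rho)+\rho(1-\theta)\big)\le(1-\rho)t^2+4t\le6t .$$
Summing over the $L$ values of $t$ gives $\lambda_{\max}(M)\le6L$.

*Step 2: the multiplier along the walk.* Fix $x$, write $d=d(x)$, and take $s$ from Lemma 1. Define
$$\xi_k=s_{Y_k}/h_{Y_k}\ge0,\qquad\zeta_k=(Ax-b)_{Y_k}/h_{Y_k}.$$
By (1) and Lemma 1,
$$\mathbf E[\xi_k\zeta_k]=s^T(Ax-b)=d^2,\qquad\mathbf E[\xi_k^2]=\|s\|^2\le Td^2.\tag{9}$$
Since $s^TRs\ge0$ and $\rho\le1$, we also have
$$\mathbf E(\xi_1-\xi_0)^2=2s^T(\mathrm{Id}-R)s\le2s^T(\mathrm{Id}-\rho R)s=2\|A^Ts\|^2=2d^2.\tag{10}$$

*Step 3: decomposition in time.* Let $J$ range over the dyadic subintervals of $\{0,\dots,T-1\}$, including the singletons. Put $\mu_J=\min_{k\in J}\xi_k$. Let $c_J=\mu_J$ for the whole interval, and otherwise $c_J=\mu_J-\mu_{\hat J}$, where $\hat J$ is the parent of $J$. Then
$$c_J\ge0,\qquad\xi_k=\sum_{J\ni k}c_J .$$
If $|J|=t<T$, then $c_J$ is at most the oscillation of $\xi$ on $\hat J$. Lemma 6 and (10) give $\mathbf E[c_J^2]\le196\,td^2$. By (9), the same bound holds for $t=T$. There are $T/t$ intervals of length $t$, so
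$$\mathbf E\sum_Jc_J^2\le196\,LTd^2 .$$

Put $Z_J=\sum_{k\in J}\zeta_k$. By stationarity, $Z_J$ has the law of $S_{|J|}^T(Ax-b)$. Hence
$$\mathbf E\sum_J(Z_J)_+^2=T\int\big(S^T(Ax-b)\big)_+^2d\nu .$$
Using (9), the signs of the $c_J$ and the Cauchy–Schwarz inequality, we get
$$Td^2=\mathbf E\sum_Jc_JZ_J\le\mathbf E\sum_Jc_J(Z_J)_+\le\big(196\,LTd^2\big)^{1/2}\Big(T\int\big(S^T(Ax-b)\big)_+^2d\nu\Big)^{1/2}.$$
This is (2) with $c=196L$. Since $M$ has rank at most $r$, Lemma 2 gives $\gamma\kappa\le1176L^2$ and $\kappa\le1176\,rL^2$.

*Step 4: reducible systems.* The irreducible blocks of $W$ split the rows into groups with mutually orthogonal spans. Then $d^2(x)$ is the sum of the squared distances to the feasible sets of the groups. Each group has Hoffman constant at most $H$, as one sees by moving a feasible point within the span of that group.

Add the measures constructed for the groups, using a unit mass at $e_i$ for a group with the single row $i$. The inequalities (2) add up. The matrices $M$ have orthogonal ranges, so their sum still has largest eigenvalue at most $6L$. Lemma 2 completes the proof. ∎

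### 4.2. Examples

**Example 1 (monotone cone).** For $x_1\le\dots\le x_n$ with $n\ge3$, we have $\rho=\cos(\pi/n)$ and $h_i^2\le2/n$. Apply (3) at $p=0$ with $v=A^Th/\sqrt{1-\rho}$. Since $\langle a_i,v\rangle^2=(1-\rho)h_i^2\le\pi^2/n^3$, every distribution on the original rows has $\kappa\ge n^3/\pi^2$. As $H\le1/(1-\rho)=O(n^2)$, Theorem 5 gives $\kappa=O(n\log^2n)$.

The simplex shows that even an acute system cannot always be conditioned as well as a system of equations.

**Theorem 6.** *The regular simplex with $m\ge2$ facets has $H\le m-1$. For it, every distribution with $\kappa<\infty$ satisfies*
$$\kappa\ge m\ln\frac{m+1}2,\qquad\gamma\kappa\ge\frac12\ln\frac{m+1}2 .$$

*Proof:* The constraints are $\langle u_i,x\rangle\le1$, with $u_i$ as in (8) for $k=m$. The active sets are the proper subsets of $[m]$. Their Gram matrices have eigenvalues at least $1/(m-1)$, so $H\le m-1$.

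Order the rows uniformly at random, independently of $S$. For $1\le j<m$, let $I_j$ omit the first $j$ rows, and let $v_j$ be the normalized sum of the rows in $I_j$. By symmetry and the equality case of (8),
$$\langle u_i,v_j\rangle^2=\frac{j}{(m-j)(m-1)}\qquad\text{for } i\in I_j .$$
If $S$ has $t\ge1$ nonzero entries, all in $I_j$, then (8) gives
$$\frac{m-j}{j}\,\langle n_S,v_j\rangle^2\le\frac t{m-t}.$$
The number of indices $j$ with $\operatorname{supp}S\subseteq I_j$ is the number of rows preceding the first element of $\operatorname{supp}S$. Its mean is $(m-t)/(t+1)$. Multiply (3) by $(m-j)/j$, sum over $j$, and average over the order. Each sketch contributes at most $t/(t+1)<1$, so
$$\kappa\ge\sum_{j=1}^{m-1}\frac{m-j}j=m\sum_{j=2}^m\frac1j\ge m\ln\frac{m+1}2 .$$
The second bound follows from Lemma 3(ii). ∎

## 5. Stochastic Projection Algorithm

Algorithm **SPA** of [12] draws $N$ independent sketches $S_1^k,\dots,S_N^k\sim\mathbf P$ at iteration $k$ and sets
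$$x^{k+1}=x^k-\frac{\alpha_k}N\sum_{i=1}^N\big(x^k-\Pi_{\mathcal X_{S_i^k}}(x^k)\big).$$
Put $\gamma_N=1/N+(1-1/N)\gamma$. For $\alpha_k=1/\gamma_N$, it is shown in [12, Corollary 6] that
$$\mathbf E[d^2(x^k)]\le\Big(1-\frac1{\gamma_N\kappa}\Big)^kd^2(x^0).\tag{11}$$
Regularity is known to be necessary for linear convergence of random projections [3]. The following quantitative form shows that a large $\gamma_N\kappa$ forces slow progress from some starting point.

**Theorem 7.** *Let $0<\alpha_k\le(2-\delta)/\gamma_N$ for some $\delta\in(0,1]$. For every system and every distribution,*
$$\sup_{x^0\notin\mathcal X}\frac{(\mathbf E[d^2(x^k)])^{1/2}}{d(x^0)}\ \ge\ 1-\sqrt{\frac{2k}{\delta\gamma_N\kappa}} .$$

*Proof:* Put $G(x)=\mathbf E[d_S^2(x)]$. Convexity of $d_S$ gives
$$\langle x-\Pi_{\mathcal X_S}(x),\,x-x^0\rangle\ge d_S(x)\big(d_S(x)-d_S(x^0)\big).$$
By independence and the definition of $\gamma$, the average of the $N$ residuals has conditional second moment at most $\gamma_NG(x^k)$. Hence the conditional mean of $\|x^{k+1}-x^0\|^2-\|x^k-x^0\|^2$ is at most
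$$-\alpha_k(2-\alpha_k\gamma_N)G(x^k)+2\alpha_k\sqrt{G(x^k)G(x^0)}\ \le\ \frac{\alpha_kG(x^0)}{2-\alpha_k\gamma_N}\ \le\ \frac{2G(x^0)}{\delta\gamma_N}.$$
Thus $\mathbf E\|x^k-x^0\|^2\le2kG(x^0)/(\delta\gamma_N)$. The claim follows from $d(x^0)\le d(x^k)+\|x^k-x^0\|$ and $\inf_{x\notin\mathcal X}G(x)/d^2(x)=1/\kappa$. ∎

**Corollary 2.** *(i) On an acute system, **SPA** with the distribution of Theorem 5 and $\alpha_k=1/\gamma_N$ reaches $\mathbf E[d^2(x^k)]\le\epsilon\,d^2(x^0)$, for $0<\epsilon\le1/2$, within*
$$O\Big(\big(1+\tfrac rN\big)\log^2(2+H)\,\log\tfrac1\epsilon\Big)$$
*iterations.*

*(ii) For every $m$ there is a system of $m$ inequalities with the following property. For every distribution, every minibatch size and all stepsizes allowed in Theorem 7, at least $\delta\Phi_m/(32m)$ iterations are needed to halve the root mean square distance from all starting points.*

*Proof:* Part (i) follows from (11) and $\gamma_N\kappa\le\kappa/N+\gamma\kappa$. For (ii), take $\eta=1/\Phi_m$ in Theorem 3, so that $\kappa^*\ge\Phi_m/2$. Lemma 3(ii) gives $\gamma_N\kappa\ge\Phi_m/(4m)$. By Theorem 7, halving requires $k\ge\delta\gamma_N\kappa/8$. ∎

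## 6. Conclusions

The sign constraint on the sketches changes stochastic preconditioning fundamentally. For equations, the optimal condition number is always 1. For $m$ inequalities it is bounded independently of the data, but its worst case is $\varphi^m$ up to a factor $O(m)$, and exactly $\Phi_m$ halfspaces are needed to obtain any such bound. For acute systems, random walks reduce it to $O(\log^2(2+H))$. It remains open whether $\kappa^*=O(\Phi_m)$ for all systems, and whether a single logarithm suffices in Theorem 5.
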